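# The Greedy Guarantee Is Inherently Sequential: Maximum Coverage and Matroid Bases via the Lens of Circuit Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm approximates maximum coverage within $1-1/e$, and it finds a basis of any matroid. This work asks whether a parallel algorithm can match these two guarantees. The known lower bounds concern oracles and do not constrain an algorithm that reads its input. We first prove that approximating maximum coverage within $1-1/e$, on an explicitly given set system, is $\mathsf{P}$-complete under polylogarithmic-space reductions. The same holds for the ratio $1-1/e-2^{-(\log N)^c}$ on instances of size $N$, for every $c\in(0,1)$. We then construct partition matroids for which independence, and even extendability of an arbitrary partial assignment to a basis, is decidable in $\mathsf{NC}$, whereas finding any basis is $\mathsf{P}$-complete. This answers the search-versus-decision question of Karp, Upfal, and Wigderson without oracles. Both constructions start from the gate-by-gate evaluation process that Feng and Zhong used to separate policies from values in reinforcement learning. In particular, three regimes meet at $1-1/e$: every smaller constant ratio is parallelizable, the ratio itself is $\mathsf{P}$-complete, and every larger constant ratio is $\mathsf{NP}$-hard.

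## 1 Introduction

Two guarantees account for much of the popularity of the greedy algorithm. Given a set system and a budget $k$, it covers at least $1-1/e$ times as many elements as the best $k$ sets (Nemhauser et al., 1978), and a better constant is $\mathsf{NP}$-hard to achieve (Feige, 1998). Given an independence test for a matroid, it finds a basis. In both cases each choice waits for the previous one.

Reproducing the exact output of a greedy procedure is often $\mathsf{P}$-complete (Cook, 1985; Anderson and Mayr, 1987). However, this says little about the task itself. The greedy maximal independent set of a graph is $\mathsf{P}$-complete to compute, yet some maximal independent set can be found in $\mathsf{NC}$ (Luby, 1986). For maximum coverage, parallel algorithms achieve $1-1/e-\varepsilon$ at a depth that grows polynomially in $1/\varepsilon$ (Chierichetti et al., 2010; Blelloch et al., 2011). This leaves the following question:

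> *Can an algorithm of polylogarithmic depth, with full access to its input, match the guarantees of the greedy algorithm?*

The strongest evidence we know of comes from two oracle lower bounds. Li et al. (2020) show that the ratio $1-1/e$ for monotone submodular maximization needs polynomially many rounds of value queries. Karp et al. (1985, 1988) asked whether search and decision are equivalent in parallel, and showed that finding a matroid basis needs $\widetilde\Omega(N^{1/3})$ rounds of independence queries. Both proofs hide a random partition inside the oracle. Once that partition is written in the input, the hard instances become easy.

Our starting point is a construction from reinforcement learning. Feng and Zhong (2023) encode the circuit value problem (CVP) in a Markov decision process (MDP) whose state is a partially filled vector of gate values. A single step fills one entry and is computable in constant depth, while predicting the outcome of all the steps is $\mathsf{P}$-complete. We use the trajectory of this CVP MDP in place of the oracle's secret. It is fully determined by the input and can be checked locally, but it is hard to produce in parallel.

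### 1.1 Our Contributions

Table 1 places our results among the known ones.

| Problem | Task | Complexity |
|---|---|---|
| Maximum coverage | ratio $1-1/e-1/\mathrm{polylog}\,N$ | in $\mathsf{RNC}$ (known) |
| | ratio $1-1/e-2^{-(\log N)^c}$ | **$\mathsf{P}$-complete** (Corollary 3.5) |
| | ratio $1-1/e$ | **$\mathsf{P}$-complete** (Corollary 3.5) |
| | ratio $1-1/e+\Omega(1)$ | $\mathsf{NP}$-hard (known) |
| CVP matroid | independence and extension | **in $\mathsf{NC}$** (Theorem 4.2) |
| | finding any basis | **$\mathsf{P}$-complete** (Theorem 4.2) |

*Table 1: New results are in bold. Completeness is under polylogarithmic-space reductions for coverage and under $\mathsf{NC}$ reductions for matroids.*

- **Maximum coverage.** We turn a circuit with $n$ gates into an explicit coverage instance. If the circuit outputs $1$, everything can be covered. Otherwise, at most a $1-1/e-\widetilde\Omega(n^{-4})$ fraction can be covered. Hence the greedy ratio is attainable in polylogarithmic depth and quasi-polynomial size if and only if every problem in $\mathsf{P}$ is solvable with those resources.
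- **Matroid bases.** We give a family of partition matroids with an $\mathsf{NC}$ extension test, in which every basis reveals the output of a circuit. Hence $\mathsf{NC}$ independence tests always yield $\mathsf{NC}$ basis algorithms if and only if $\mathsf{P}=\mathsf{NC}$.
- **Neural solvers.** Both lower bounds apply to networks that receive the whole instance, which oracle arguments cannot address.

### 1.2 Related Works

**Adaptive Complexity.** For monotone submodular functions, $\mathrm{poly}(1/\varepsilon)\log N$ rounds suffice for the ratio $1-1/e-\varepsilon$ (Balkanski et al., 2019; Ene and Nguyen, 2019). Li et al. (2020) prove that a polynomial dependence on $1/\varepsilon$ is necessary in the oracle model. For matroids, Khanna et al. (2025) improved the $O(\sqrt N)$-round algorithm of Karp et al. (1988). Search does reduce to weighted decision in $\mathsf{NC}$ for matchings (Anari and Vazirani, 2020). We are not aware of an earlier hardness result for either of our tasks outside the oracle model.

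**Hardness of Linear Programs.** Solving positive linear programs exactly is $\mathsf{P}$-complete (Trevisan and Xhafa, 1998). We need hardness that survives an inverse-polynomial error. Checking a computation step by step through low-degree extensions is a technique from interactive proofs (Feige and Kilian, 1997; Goldwasser et al., 2008). Kalai et al. (2014) use such extensions to keep errors from doubling at each gate, and Kalai et al. (2016) derive hardness of linear programming under quasi-polynomial reductions. Section 3.1 adapts these ideas to covers. Section 3.2 multiplies the result with a version of the gadget of Feige (1998). This product moves the soundness *below* $1-1/e$, where the gap problem belongs to $\mathsf{P}$.

**From Oracles to Explicit Inputs.** Dobzinski and Vondrák (2012) use list decoding to convert query lower bounds for submodular maximization into hardness under $\mathsf{NP}\ne\mathsf{RP}$. Section 4 carries their idea from the number of queries to the number of rounds, using one codeword for each prefix of a computation. The increasing capacities there are due to Karp et al. (1988). The code is an extractor code in the sense of Ta-Shma and Zuckerman (2004), decoded by the method of Sudan (1997).

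### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbb F_p$ for the field of prime order $p$. The base of $\log$ is $2$. Expectations over finite sets are uniform unless stated otherwise.

## 2 Preliminaries

### 2.1 Coverage and Matroids

A *coverage instance* consists of a universe $\Omega$, an indexed family $\mathcal S$ of subsets, and a budget $k$. It is given by its incidence matrix, of size $N$. Its value $\mathrm{OPT}$ is the largest fraction of $\Omega$ covered by at most $k$ sets. An algorithm has *ratio* $\rho$ if it returns at most $k$ sets covering a fraction at least $\rho\cdot\mathrm{OPT}$. For $x\in\mathbb R_{\ge0}^{\mathcal S}$, the *load* of an element is $\lambda_x(\omega)=\sum_{S\ni\omega}x_S$.

A *partition matroid* divides a ground set into blocks $B$ with capacities $\mathrm{cap}(B)\le|B|$. A set is *independent* if it exceeds no capacity, and is a *basis* if it meets every capacity exactly.

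### 2.2 Label Cover

A *label cover instance* is a bipartite multigraph $(V,U,E)$ without isolated vertices, in which all vertices of $V$ have the same degree. It comes with label sets $\Sigma_V,\Sigma_U$ and a partial map $\pi_\xi$ from $\Sigma_V$ to $\Sigma_U$ for each edge $\xi$. A labeling satisfies an edge $\xi$ between $v$ and $u$ if $\pi_\xi$ sends the label of $v$ to the label of $u$. The *value* is the largest fraction of edges that a labeling satisfies.

### 2.3 Computational Complexity

A circuit $C$ has gates $1,\dots,n$, where $n\ge2$. Gate $i$ is either a constant or the NAND of gates $a_i,b_i<i$. Its value is $c_i=g_i(c_{a_i},c_{b_i})$, where $g_i(y,y')=1-yy'$ for a NAND gate. For a constant gate, $g_i$ is that constant and $a_i=b_i=1$. CVP asks whether $c_n=1$, and is $\mathsf{P}$-complete under log-space reductions (Ladner, 1975).

- $\mathsf{NC}$ consists of the problems solved by uniform bounded fan-in circuits of polylogarithmic depth and polynomial size. $\mathsf{RNC}$ is its randomized version.
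- $\mathsf{quasiNC}$ allows size $2^{\mathrm{polylog}\,n}$ and polylogarithmic-space uniformity. It coincides with polylogarithmic space (Borodin, 1977) and is closed under composition.

It is a standard conjecture that $\mathsf{P}\not\subseteq\mathsf{quasiNC}$, even when the circuits may be randomized or nonuniform.

## 3 The Separation between Sequential and Parallel Approximation

### 3.1 CVP Cover

We begin with a set system whose *fractional* covers are hard to approximate. Let $m=\lceil\log n\rceil$, and let $p$ be the least prime with $p\ge4mn+2$. Name the gates by distinct points $\langle j\rangle\in\{0,1\}^m\subset\mathbb F_p^m$. Let $\chi_j$ be the multilinear polynomial that equals $1$ at $\langle j\rangle$ and $0$ on the rest of $\{0,1\}^m$.

After evaluating $i$ gates in order, the CVP MDP holds the values $c_1,\dots,c_i$. We encode this state as $F_i=\sum_{j\le i}c_j\chi_j$. Then $F_0=0$, and a transition remains local:
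$$F_i(z)=F_{i-1}(z)+\chi_i(z)\,g_i\big(F_{i-1}(\langle a_i\rangle),F_{i-1}(\langle b_i\rangle)\big).\tag{1}$$

Put $a_{n+1}=b_{n+1}=n$. For $i\in[n+1]$ and $z\in\mathbb F_p^m$, let $\gamma_{i,z}$ be the curve of degree at most $2$ with
$$\gamma_{i,z}(0)=z,\qquad\gamma_{i,z}(1)=\langle a_i\rangle,\qquad\gamma_{i,z}(2)=\langle b_i\rangle.$$
The coefficient of $z$ in $\gamma_{i,z}(t)$ is $(t-1)(t-2)/2$. Thus $z\mapsto\gamma_{i,z}(t)$ is a bijection whenever $t\notin\{1,2\}$.

**Definition 3.1 (CVP Cover).** A *node* is a pair $(i,z)\in[n+1]\times\mathbb F_p^m$, and $i$ is its *layer*. Its *claims* are the univariate polynomials $f$ over $\mathbb F_p$ of degree at most $2m$, with two restrictions. In layer $1$ the only claim is $f=0$, and in layer $n+1$ a claim must have $f(1)=1$. For $i\le n$, define
$$\mathrm{out}_{i,z}(f)=f(0)+\chi_i(z)\,g_i(f(1),f(2)).$$
A *link* is a triple $(i,z,t)$ with $2\le i\le n+1$ and $t\in\mathbb F_p\setminus\{1,2\}$. Its *upper end* is $(i,z)$, and its *lower end* is $(i-1,\gamma_{i,z}(t))$.

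The universe $\Omega$ has $2p$ elements for each link, denoted $(\alpha,+)$ and $(\alpha,-)$ for $\alpha\in\mathbb F_p$. It also has $p(p-2)$ *private* elements for each node, and twice that many for nodes in layers $1$ and $n+1$. For each node $(i,z)$ and each of its claims $f$, the family $\mathcal S$ has one set, consisting of:

- all private elements of $(i,z)$;
- on each link $(i,z,t)$, the element $(\alpha,+)$ with $\alpha=f(t)$, and all $(\alpha',-)$ with $\alpha'\ne\alpha$;
- on each link with lower end $(i,z)$, the element $(\alpha,-)$ with $\alpha=\mathrm{out}_{i,z}(f)$, and all $(\alpha',+)$ with $\alpha'\ne\alpha$.

The budget is the number of nodes, $k_0=(n+1)p^m$.

A claim at $(i,z)$ is meant to be $F_{i-1}\circ\gamma_{i,z}$. Two sets at the ends of a link partition its elements exactly when they report the same value of $F_{i-1}$.

**Theorem 3.2 (Gap of the CVP Cover).** *Let $\delta=\big(18p(n+1)\big)^{-2}$. If $c_n=1$, then $k_0$ sets of $\mathcal S$ cover $\Omega$. If $c_n=0$, then every $x\ge0$ with $\sum_Sx_S\le k_0$ satisfies*
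$$\mathbb E_{\omega\in\Omega}\big[1-e^{-\lambda_x(\omega)}\big]\le1-1/e-\delta.$$

*Proof.* This is proved in Appendix A.1. ∎

The universe has size $2^{O(\log^2n)}$, but the gap $\delta=\Theta(n^{-4}\log^{-2}n)$ is only polynomially small. The reason is that a wrong claim is wrong at almost every point of its curve, so errors add across layers instead of doubling.

### 3.2 Product Cover: From Fractional to Integral Solutions

The quantity $1-e^{-\lambda}$ is approximately the probability that one of many rare, independent events of total probability $\lambda$ occurs. We now force every integral solution to cover in this way when $c_n=0$, while keeping a full cover when $c_n=1$.

Let $\eta=\delta/8$ and $\zeta=\eta^4/k_0$. Lemma D.3 turns the same circuit $C$ into a label cover instance of value $1$ if $c_n=1$, and of value at most $\zeta$ if $c_n=0$. Let $d_u$ be the degree of $u\in U$, and number the edges at $u$ from $0$ to $d_u-1$.

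**Definition 3.3 (Product Cover).** Let $q$ be the least prime with $q\ge\max\{|\Sigma_U|,|E|/\eta\}$, and regard $\Sigma_U$ as a subset of $\mathbb F_q=\{0,\dots,q-1\}$. Let $\mathcal H$ be the set of polynomials over $\mathbb F_q$ of degree less than $r=8\lceil\log(1/\eta)\rceil$. For $h\in\mathcal H$ and $a\in\Sigma_U$, let $\xi_{u,h}(a)$ be the edge at $u$ with number $h(a)\bmod d_u$.

The universe is $E\times\mathcal H\times\Omega$. There is one set for each $(v,\ell,S)\in V\times\Sigma_V\times\mathcal S$. Consider an element $(\xi,h,\omega)$, and let $u$ be the endpoint of $\xi$ in $U$. This element belongs to the set $(v,\ell,S)$ if both of the following hold:

- $\omega\in S$;
- for some $a\in\Sigma_U$, the edge $\xi'=\xi_{u,h}(a)$ is incident to $v$ and $\pi_{\xi'}(\ell)=a$.

The budget is $k=k_0|V|$.

**Theorem 3.4 (Gap of the Product Cover).** *The product cover is computable from $C$ in space $\mathrm{polylog}\,n$, and has size $2^{\mathrm{polylog}\,n}$. If $c_n=1$, then $\mathrm{OPT}=1$. If $c_n=0$, then $\mathrm{OPT}\le1-1/e-\delta/2$.*

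*Proof.* This is proved in Appendix A.2. ∎

The greedy algorithm distinguishes the two cases. So does any algorithm with the same guarantee, whichever sets it chooses.

**Corollary 3.5 (Parallel Complexity of Maximum Coverage).** *For every $c\in(0,1)$, the following are equivalent:*

1. *$\mathsf{P}\subseteq\mathsf{quasiNC}$.*
2. *Maximum coverage has a $\mathsf{quasiNC}$ algorithm with ratio $1-1/e$.*
3. *Maximum coverage has a $\mathsf{quasiNC}$ algorithm with ratio $1-1/e-2^{-(\log N)^c}$.*

*The equivalence also holds when bounded-error randomization is allowed in all three statements. Moreover, suppose that the ratio $1-1/e-\varepsilon$ is attainable for all $\varepsilon$ in depth $\varepsilon^{-\kappa}\,\mathrm{polylog}\,N$ and size $2^{\mathrm{polylog}(N/\varepsilon)}$. Then CVP is solvable in depth $n^{4\kappa}\,\mathrm{polylog}\,n$ and quasi-polynomial size.*

*Proof.* This is proved in Appendix A.3. ∎

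**Remark 3.6.** If quasi-polynomial-size circuits for CVP need depth $n^{\Omega(1)}$, then maximum coverage needs depth polynomial in $1/\varepsilon$. This is an analogue of the bound of Li et al. (2020) for explicit coverage functions.

**Remark 3.7.** The reduction has quasi-polynomial size. An $\mathsf{NC}$ algorithm with ratio $1-1/e$ would therefore put $\mathsf{P}$ in polylogarithmic space. We do not prove that it would give $\mathsf{P}=\mathsf{NC}$.

## 4 The Separation between Decision and Search

We turn to the second guarantee. Here the first $t$ steps of the CVP MDP determine the location of the $t$-th pair of blocks in a partition matroid. The parameters in this section are independent of those in Section 3:
$$\tau=\frac1{40(n+1)},\qquad Q=\frac{4(n+1)}\tau,\qquad D=\frac{32Q}{\tau^3},$$
and $p$ is the least prime with $p\ge4nD/\tau$. The integers $Q,D,p$ are polynomial in $n$.

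Let $\mathcal R=\{(\alpha,a,b)\in\mathbb F_p^3:a\ne0\}$ and $L=|\mathcal R|$. Define $h_{a,b}(y)=((ay+b)\bmod p)\bmod Q$. To a polynomial $P$ over $\mathbb F_p$ we associate the $L$-element set
$$A(P)=\big\{\big(\alpha,a,b,h_{a,b}(P(\alpha))\big):(\alpha,a,b)\in\mathcal R\big\}\subset\mathcal R\times\mathbb Z_Q.$$

**Definition 4.1 (CVP Matroid).** The ground set is $\mathcal R\times\mathbb Z_Q$. For $0\le t\le n$, let
$$P_t(X)=X^t+\sum_{j=1}^tc_jX^{j-1},\qquad A_t^\pm=A(\pm P_t),\qquad\theta_t=10\tau(t+1).$$
List these sets in the order $A_0^+,A_0^-,A_1^+,A_1^-,\dots$. The block $B_t^\pm$ is $A_t^\pm$ with all earlier sets removed, and the remaining elements form a block $B_\infty$. The capacities are
$$\mathrm{cap}(B_t^+)=\lfloor\theta_tL\rfloor,\qquad\mathrm{cap}(B_t^-)=|B_t^-|-\lfloor\theta_tL\rfloor,\qquad\mathrm{cap}(B_\infty)=\lfloor|B_\infty|/2\rfloor.$$

The *extension problem* takes $C$ and two subsets $I,O$ of the ground set, and asks whether some basis contains $I$ and avoids $O$. Independence testing is the case $O=\emptyset$.

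**Theorem 4.2 (Parallel Complexity of the CVP Matroid).** *The extension problem is in $\mathsf{NC}$. In contrast, $c_n$ can be computed in $\mathsf{NC}$ from $C$ and any basis, so finding a basis is $\mathsf{P}$-complete under $\mathsf{NC}$ reductions.*

*Proof.* This is proved in Appendix B. ∎

The extension test does not evaluate the circuit from scratch. If a query is unusually correlated with a block, the query itself reveals the corresponding prefix of the computation. Beyond the longest revealed prefix, the next pair of blocks imposes the tightest constraints, and later blocks can be ignored.

**Remark 4.3.** If $\mathsf{P}=\mathsf{NC}$, the greedy basis is computable in $\mathsf{NC}$ whenever independence is, so the assumption $\mathsf{P}\ne\mathsf{NC}$ is necessary. It also matters that $I$ and $O$ are arbitrary. If only prefixes of a solution could be fixed, the vector $(c_1,\dots,c_n)$ would already separate decision from search.

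## 5 Connections to Deep Learning

A learned solver may either apply a policy repeatedly or predict a solution in one pass. For maximum coverage, the greedy policy only counts and compares, so one step is in $\mathsf{TC}^0$. The next result shows that its rollout cannot be replaced by one shallow pass. As in Feng and Zhong (2023), we consider multi-layer perceptrons (MLPs) with ReLU activations and logarithmic precision.

**Theorem 5.1.** *Assume that CVP has no nonuniform bounded fan-in circuits of polylogarithmic depth. Then no family of log-precision MLPs with polynomial width and polylogarithmically many layers achieves the ratio $1-1/e$ for maximum coverage. Likewise, no such family maps every circuit to a basis of its CVP matroid.*

*Proof.* This is proved in Appendix C. ∎

## 6 Conclusions

Matching either classical guarantee of the greedy algorithm is as hard to parallelize as evaluating a general circuit. For maximum coverage this holds on explicit set systems, up to quasi-polynomial size. For matroids it holds with polynomial size, even when every extension query is easy. Whether the coverage reduction can also be made polynomial remains open.

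## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

A node outside layer $1$ is the upper end of $p-2$ links. Since $z\mapsto\gamma_{i,z}(t)$ is a bijection, a node outside layer $n+1$ is the lower end of $p-2$ links. Therefore every set has size $3p(p-2)$. Counting link elements and private elements gives
$$|\Omega|=\big(2n+(n+3)\big)\,p^m\,p(p-2)=3p(p-2)k_0.\tag{2}$$

Let $f^*_{i,z}=F_{i-1}\circ\gamma_{i,z}$, which has degree at most $2m$. By (1), $\mathrm{out}_{i,z}(f^*_{i,z})=F_i(z)$ for $i\le n$. Also $f^*_{1,z}=0$ and $f^*_{n+1,z}(1)=c_n$. Call a claim at $(i,z)$ *wrong* if it differs from $f^*_{i,z}$.

**Completeness.** If $c_n=1$, each $f^*_{i,z}$ is a claim. Choose the corresponding $k_0$ sets. Both ends of a link $(i,z,t)$ use the value $\alpha=F_{i-1}(\gamma_{i,z}(t))$, so together they cover its $2p$ elements. All private elements are covered as well.

**Soundness.** Let $c_n=0$, fix $x$, and write $\lambda=\lambda_x$. We show that the loads are far from uniform and then use concavity.

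**Step 1.** For a node $Y$, let $M(Y)$ be the total $x$-weight of its claims, and let $W(Y)$ be the weight of its wrong claims. Each private element of $Y$ has load $M(Y)$.

Consider a link $(i,z,t)$ with upper end $X$ and lower end $Y$. Let $\alpha^*=F_{i-1}(\gamma_{i,z}(t))$, and let $\omega_{i,z,t}$ be its element $(\alpha^*,-)$. Let $W_t(X)$ be the weight of the claims $f$ at $X$ with $f(t)\ne\alpha^*$. By Definition 3.1, the claims at $Y$ with output $\alpha^*$ have total weight $\lambda(\omega_{i,z,t})-W_t(X)$. All other claims at $Y$ are wrong, so
$$W(Y)\ge W_t(X)-|M(Y)-1|-|\lambda(\omega_{i,z,t})-1|.\tag{3}$$

Define
$$w_i=\mathbb E_z\,W(i,z),\qquad\mu_i=\mathbb E_z\,|M(i,z)-1|,\qquad\nu_i=\mathbb E_{z,t}\,|\lambda(\omega_{i,z,t})-1|.$$
A wrong claim at $X$ agrees with $f^*_{i,z}$ at no more than $2m$ points, and $2m/(p-2)\le1/(2n)$. For uniform $z$ and $t$, the node $Y$ is uniform in layer $i-1$. Averaging (3) therefore gives
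$$w_{i-1}\ge\Big(1-\frac1{2n}\Big)w_i-\mu_{i-1}-\nu_i,\qquad2\le i\le n+1.$$

No claim in layer $1$ is wrong, so $w_1=0$. Every claim in layer $n+1$ is wrong, so $w_{n+1}\ge1-\mu_{n+1}$. Iterating and using $(1-\frac1{2n})^n\ge\frac12$, we obtain
$$\sum_{i=1}^{n+1}\mu_i+\sum_{i=2}^{n+1}\nu_i\ge\frac12.$$
Each term is the average of $|\lambda-1|$ over a group of at least $(p-2)p^m$ elements, and these groups are disjoint. By (2),
$$\mathbb E_\omega|\lambda(\omega)-1|\ge\frac{(p-2)p^m}{2|\Omega|}=\frac1{6p(n+1)}=:\delta_0.$$

**Step 2.** Let $\psi(s)=e^{-s}-1+s$. This function is convex, is increasing on $[0,\infty)$, and satisfies $\psi(s)\ge\psi(|s|)$. Moreover, $\psi(s)\ge s^2/3$ on $[0,1]$. We have the identity
$$1-e^{-\lambda}=1-\frac1e+\frac{\lambda-1}e-\frac{\psi(\lambda-1)}e.$$
By (2), $\mathbb E_\omega\lambda=\sum_Sx_S/k_0\le1$. By Jensen's inequality and Step 1, $\mathbb E_\omega\psi(\lambda-1)\ge\psi(\delta_0)\ge\delta_0^2/3$. Since $\delta_0^2/(3e)\ge\delta_0^2/9=\delta$, the theorem follows. ∎

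### A.2 Proof of Theorem 3.4

**Complexity.** Nodes, claims, and elements of the CVP cover have names of $O(\log^2n)$ bits. Since $\log(1/\zeta)=O(\log^2n)$, Lemma D.3 applies. The prime $q$ has polylogarithmically many bits and can be found by trial division in polylogarithmic space. Hence all sets and elements of the product cover have names of polylogarithmic length. Membership is decided in polylogarithmic space by field arithmetic and by enumerating labels and edges.

**Completeness.** Let $c_n=1$. Take a labeling $(\ell_v),(a_u)$ that satisfies all edges, and take sets $S_1,\dots,S_{k_0}$ that cover $\Omega$. Choose all $k$ triples $(v,\ell_v,S_j)$. Given an element $(\xi,h,\omega)$ with endpoint $u$, let $v$ be the endpoint in $V$ of $\xi'=\xi_{u,h}(a_u)$. Then $\pi_{\xi'}(\ell_v)=a_u$. Thus $(v,\ell_v,S_j)$ covers the element for any $j$ with $\omega\in S_j$.

**Soundness.** Let $c_n=0$, and let $\mathcal Z$ be a collection of at most $k$ triples. Below, $u$ is drawn with probability $d_u/|E|$, as it is for a uniform element of the universe. Define
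$$x_S=\frac{\big|\{(v,\ell):(v,\ell,S)\in\mathcal Z\}\big|}{|V|},\qquad\text{so that}\qquad\sum_Sx_S\le k_0.$$

**Step 1.** We first show that the chosen labels rarely agree. Let $\mathcal L(v)$ be the set of labels occurring with $v$ in $\mathcal Z$. Say that an edge $\xi'$ at $v$ *supports* $a$ if $\pi_{\xi'}(\ell)=a$ for some $\ell\in\mathcal L(v)$. Let $\rho_u$ be the maximum over $a$ of the fraction of edges at $u$ that support $a$.

Put $K=k_0/\eta^2$. Since $\sum_v|\mathcal L(v)|\le k_0|V|$, at most an $\eta^2$ fraction of $V$ has $|\mathcal L(v)|>K$. These vertices carry the same fraction of the edges, because degrees in $V$ are equal.

Give each $u$ a maximizing label. Give each $v$ a uniform label from $\mathcal L(v)$, or an arbitrary label if $\mathcal L(v)$ is empty. In expectation this satisfies at least a fraction $(\mathbb E_u\rho_u-\eta^2)/K$ of the edges. That fraction is at most $\zeta$, so
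$$\mathbb E_u\rho_u\le\eta^2+K\zeta=2\eta^2.\tag{4}$$

**Step 2.** Fix $u$ and $\omega$. For $a\in\Sigma_U$, let $N_a$ be the set of edges $\xi'$ at $u$ for which some $(v,\ell,S)\in\mathcal Z$ has $v$ incident to $\xi'$, $\pi_{\xi'}(\ell)=a$, and $\omega\in S$. For an edge $\xi$ at $u$, the element $(\xi,h,\omega)$ is covered exactly when one of the events
$$\mathcal E_a=\{\xi_{u,h}(a)\in N_a\}$$
occurs. The event $\mathcal E_a$ depends only on $h(a)$, so these events are $r$-wise independent for uniform $h$.

Each residue modulo $d_u$ has probability at most $1/d_u+1/q\le(1+\eta)/d_u$. Therefore
$$\beta_a:=\Pr_h[\mathcal E_a]\le(1+\eta)\frac{|N_a|}{d_u}\le2\rho_u.$$
Let $\Lambda=\Lambda(u,\omega)=\sum_a\beta_a$. An edge and a triple together determine at most one $a$. Also, a uniform edge at the random vertex $u$ has a uniform endpoint in $V$. It follows that
$$\mathbb E_u\Lambda(u,\omega)\le(1+\eta)\lambda_x(\omega).\tag{5}$$

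**Step 3.** With $\Lambda_0=\ln(1/\eta)$, we claim that
$$\Pr_h\Big[\bigcup_a\mathcal E_a\Big]\le1-e^{-\Lambda}+\eta+\Lambda_0\rho_u.\tag{6}$$
If $\Lambda\ge\Lambda_0$, the right side is at least $1$. Suppose that $\Lambda<\Lambda_0$.

The first $r$ inclusion–exclusion sums are the same as for fully independent events. By the Bonferroni inequalities, both $\Pr[\bigcup_a\mathcal E_a]$ and $1-\prod_a(1-\beta_a)$ lie between the partial sums of orders $r-1$ and $r$. Since $r\ge e^2\Lambda_0$, the two quantities differ by at most
$$\Lambda^r/r!\le(e\Lambda_0/r)^r\le e^{-r}\le\eta.$$
Next, $0\le e^{-\beta}-(1-\beta)\le\beta^2/2$ for $\beta\in[0,1]$. Replacing factors one at a time gives
$$e^{-\Lambda}-\prod_a(1-\beta_a)\le\frac12\sum_a\beta_a^2\le\Lambda_0\rho_u.$$
This proves (6).

**Step 4.** By concavity and (5),
$$\mathbb E_u\big[1-e^{-\Lambda(u,\omega)}\big]\le1-e^{-(1+\eta)\lambda_x(\omega)}\le1-e^{-\lambda_x(\omega)}+\eta,$$
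where the last step uses $e^{-\lambda}(1-e^{-\eta\lambda})\le\eta\lambda e^{-\lambda}\le\eta$. Now average (6) over $u$ and $\omega$, and apply (4), the bound $\Lambda_0\le1/\eta$, and Theorem 3.2. The covered fraction is at most
$$\mathbb E_\omega\big[1-e^{-\lambda_x(\omega)}\big]+4\eta\le1-1/e-\delta/2.\qquad∎$$

### A.3 Proof of Corollary 3.5

Each output bit of the greedy algorithm is a predicate in $\mathsf{P}$, so statement 1 implies statement 2. In the randomized case, we first reduce the error of each bit by parallel repetition and a majority vote. Statement 2 trivially implies statement 3.

Assume statement 3. Given $C$, build the product cover. Duplicate all elements equally often, so that $(\log N)^c\ge\log(4/\delta)$. This preserves covered fractions, and $N$ remains $2^{\mathrm{polylog}\,n}$.

If $c_n=1$, the algorithm covers a fraction at least $1-1/e-\delta/4$. If $c_n=0$, it covers at most $1-1/e-\delta/2$. Counting the covered elements and comparing with a threshold of $O(\log n)$ bits decides CVP. All stages are in $\mathsf{quasiNC}$, and only the assumed algorithm can be randomized. This gives statement 1.

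For the last assertion, use the same reduction with $\varepsilon=\delta/4=\Theta(n^{-4}\log^{-2}n)$. ∎

## B Proofs for Section 4

*Proof of Theorem 4.2.* For $y\ne y'$, the values $h_{a,b}(y)$ and $h_{a,b}(y')$ coincide for at most a $1/Q$ fraction of the pairs $(a,b)$ with $a\ne0$ (Carter and Wegman, 1979). The $2(n+1)$ polynomials $\pm P_t$ are distinct and have degree at most $n$. Hence any two of the sets $A_t^\pm$ share at most $(n/p+1/Q)L\le2L/Q$ elements. Consequently,
$$|A_t^\pm\setminus B_t^\pm|\le\tau L,\qquad|B_\infty|\ge(1-\tau/2)QL.\tag{7}$$
Since $\theta_t\le1/4$ and $\tau\le1/80$, we have
$$\lfloor\theta_tL\rfloor\le|B_t^\pm|-\lfloor\theta_tL\rfloor,\qquad\mathrm{cap}(B_\infty)\ge0.4\,QL.\tag{8}$$
In particular, all capacities are valid.

Let $\sigma(S)=|S|/(QL)$. Say that $S$ *reveals* a polynomial $P$ of degree at most $n$ if
$$\big|\,|S\cap A(P)|/L-\sigma(S)\,\big|>\tau.$$
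Lemma D.4 computes in $\mathsf{NC}$ a list containing all polynomials revealed by $S$.

We can also test in $\mathsf{NC}$ whether a given polynomial equals $P_t$. We check that it is monic of degree $t$, and that its lower coefficients are bits satisfying the equations of gates $1,\dots,t$. By induction on the gates, only $P_t$ passes.

**Extension Problem.** A basis containing $I$ and avoiding $O$ exists if and only if $I\cap O=\emptyset$ and every block $B$ satisfies
$$|I\cap B|\le\mathrm{cap}(B),\qquad|O\cap B|\le|B|-\mathrm{cap}(B).\tag{9}$$

The algorithm checks disjointness and computes the lists for $I$ and $O$. Let $s$ be the largest $t$ such that $P_t$ or $-P_t$ occurs in either list, with $s=-1$ if there is none. Put $j=\min\{s+1,n\}$. By evaluating at most one more gate, we obtain $P_0,\dots,P_j$, and hence all blocks of index at most $j$. The algorithm checks (9) on these blocks, and also on $B_\infty$ if $j=n$. It accepts if all checks pass.

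Rejections are clearly correct, and so is acceptance when $j=n$. Suppose that it accepts with $j<n$. Then neither $I$ nor $O$ reveals $\pm P_t$ for any $t\ge j$. The check on $B_j^+$ and (7) give
$$\sigma(I)\le|I\cap A_j^+|/L+\tau\le\theta_j+2\tau.$$
In the same way, the check on $B_j^-$ gives $\sigma(O)\le\theta_j+2\tau$. Thus, for $S\in\{I,O\}$ and $t>j$,
$$|S\cap B_t^\pm|\le(\sigma(S)+\tau)L\le(\theta_j+3\tau)L\le\theta_tL.$$
The left side is an integer, so (8) yields (9) for $B_t^\pm$. Finally, $|S|\le(\theta_j+2\tau)QL\le QL/4$, so (8) yields (9) for $B_\infty$. Acceptance is therefore correct.

**Finding a Basis.** Let $S$ be any basis. By (8), $\sigma(S)\ge0.4$. By (7), $|S\cap A_n^+|/L\le1/4+\tau$. The difference exceeds $\tau$, so $S$ reveals $P_n$. We compute the list for $S$, identify $P_n$ by the test above, and read off $c_n$. This is an $\mathsf{NC}$ reduction from CVP. Conversely, the greedy algorithm finds a basis in polynomial time. ∎

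## C Proofs for Section 5

*Proof of Theorem 5.1.* A log-precision ReLU layer of polynomial width can be simulated in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Feng and Zhong, 2023), and hence by bounded fan-in circuits of logarithmic depth. A network as in the theorem therefore gives circuits of depth polylogarithmic in its input length. Composing them with the reduction in Appendix A.3, or with the decoder in Appendix B, gives circuits of depth $\mathrm{polylog}\,n$ for CVP. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Proofs of Proximity; Babai et al., 1991; Ben-Sasson et al., 2005).** *For every language $\mathcal A\in\mathsf{NP}$, there is a randomized nonadaptive verifier with the following properties. It receives $M$ in binary, has oracle access to $y\in\{0,1\}^M$ and to a binary proof, and runs in time $\mathrm{polylog}\,M$. If $y\in\mathcal A$, some proof is accepted with probability $1$. If $y$ differs from every $M$-bit word of $\mathcal A$ in more than $M/5$ positions, every proof is rejected with probability at least $1/2$.*

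**Lemma D.2 (Parallel Repetition; Raz, 1998; in this form Rao, 2011, and Dinur and Steurer, 2014).** *The $s$-fold product of a label cover instance has $s$-tuples as vertices, edges, and labels, and applies the maps coordinatewise. There is an absolute constant $c_0>0$ such that, if the instance has value at most $1-\beta$, its $s$-fold product has value at most $\exp(-c_0\beta^2s)$.*

**Lemma D.3 (Label Cover in Small Space).** *Let $\log(1/\zeta)\le\mathrm{polylog}\,n$. From $C$ and $\zeta$, one can compute in space $\mathrm{polylog}\,n$ a label cover instance of size $2^{\mathrm{polylog}\,n}$. Its value is $1$ if $c_n=1$ and at most $\zeta$ if $c_n=0$.*

*Proof.* The construction is standard, and we include it to verify the space bound. Pad the description of $C$ unambiguously to length $2^b$, where $b=O(\log n)$. Regard its bits as the coefficients of a polynomial over $\mathbb F_{2^{b+1}}$. Evaluate this polynomial at every field element, and encode each value by the Hadamard code.

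The resulting word $y(C)$ has length $4^{b+1}$ and is computable in polylogarithmic space. Distinct codewords of the same length have relative distance at least $1/4$. Apply Lemma D.1 to $\mathcal A=\{y(C):C\text{ outputs }1\}$. By repeating queries, assume that the verifier makes exactly $d\le\mathrm{polylog}\,n$ queries.

Let $V$ be the set of random strings and $U$ the set of queried positions. Join each random string to its $d$ queries. Let $\Sigma_V=\{0,1\}^d$ and $\Sigma_U=\{0,1\}$. A label of $v$ is *valid* if it makes the verifier accept and agrees with $y(C)$ on all input queries. The map on the $i$-th edge at $v$ sends a valid label to its $i$-th bit, and is undefined on other labels.

If $c_n=1$, the word $y(C)$ and an accepted proof satisfy every edge. If $c_n=0$, any labeling of $U$ defines a proof, which is rejected on at least half of the random strings. For such a string, every valid label disagrees with that proof on some query. Hence the value is at most $1-1/(2d)$.

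Now apply Lemma D.2 with $s=O(d^2\log(1/\zeta))$. All names have polylogarithmic length, and all maps are computable in polylogarithmic space. ∎

**Lemma D.4 (Parallel List Decoding).** *With the parameters of Section 4, there is an $\mathsf{NC}$ algorithm that, given $S\subseteq\mathcal R\times\mathbb Z_Q$, outputs a polynomial-size list containing every polynomial revealed by $S$.*

*Proof.* **Step 1.** For real functions of $(a,b,w)$, with $a\ne0$ and $w\in\mathbb Z_Q$, use the inner product $\langle f,g\rangle=\mathbb E_{a,b}\sum_wf(a,b,w)g(a,b,w)$. For $\alpha,y\in\mathbb F_p$, define
$$s_\alpha=\mathbf 1[(\alpha,a,b,w)\in S],\qquad u_y=\mathbf 1[w=h_{a,b}(y)]-1/Q,\qquad\phi(\alpha,y)=\langle s_\alpha,u_y\rangle.$$
Then $\|s_\alpha\|^2\le Q$, $\|u_y\|^2\le1$, and $|\phi|\le1$. For $y\ne y'$, the collision bound gives
$$\langle u_y,u_{y'}\rangle=\Pr_{a,b}[h_{a,b}(y)=h_{a,b}(y')]-1/Q\le0.$$

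Fix $\alpha$, and let $J=\{y:\phi(\alpha,y)>\tau/2\}$. By Cauchy–Schwarz,
$$(|J|\tau/2)^2\le Q\,\Big\|\sum_{y\in J}u_y\Big\|^2\le Q|J|.$$
So $|J|\le4Q/\tau^2$, and the same bound holds for the values below $-\tau/2$. Hence the set $\Gamma=\{(\alpha,y):|\phi(\alpha,y)|>\tau/2\}$ has at most $8Qp/\tau^2$ points. It is computable in $\mathsf{NC}$ by counting.

Moreover, $\mathbb E_\alpha\phi(\alpha,P(\alpha))=|S\cap A(P)|/L-\sigma(S)$. Thus, if $S$ reveals $P$, then $(\alpha,P(\alpha))\in\Gamma$ for more than $\tau p/2$ values of $\alpha$.

**Step 2.** There are more than $\tau pD/4=8Qp/\tau^2$ monomials $X^iY^j$ with $i\le\tau p/4$ and $j\le D$. So some nonzero combination $R(X,Y)$ of them vanishes on $\Gamma$. Linear algebra over $\mathbb F_p$ finds one in $\mathsf{NC}$ (Borodin et al., 1982; Mulmuley, 1987).

For a revealed $P$, the polynomial $R(X,P(X))$ has degree at most $\tau p/4+nD\le\tau p/2$. It has more roots than that, so it is zero.

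**Step 3.** Since $D<p$, the $Y$-derivative of $R$ of order $\deg_YR$ is a nonzero polynomial in $X$ alone. Hence, for some $j<D$, the polynomial $G=\partial_Y^jR$ satisfies
$$G(X,P(X))=0,\qquad(\partial_YG)(X,P(X))\ne0.$$
The second polynomial has degree less than $p$, so it is nonzero at some $\alpha\in\mathbb F_p$.

In parallel, consider all triples $(j,\alpha,y)$ for which $G=\partial_Y^jR$ has $G(\alpha,y)=0$ and $\partial_YG(\alpha,y)\ne0$. For each triple, there is a unique power series $Y$ in $X-\alpha$ with constant term $y$ and $G(X,Y)=0$. Newton's iteration $Y\leftarrow Y-G(X,Y)/\partial_YG(X,Y)$ computes it modulo $(X-\alpha)^{n+1}$ in $O(\log n)$ steps, each of which is in $\mathsf{NC}$.

Output all these truncations. Every revealed $P$ is among them, since it is the series obtained from its own triple $(j,\alpha,P(\alpha))$. ∎
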